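\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Minimum $S^*$-Divergence Estimator:\\ A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum divergence methods give robust estimators in continuous models when the data and the model are smoothed by the same kernel. Ghosh and Basu (2017) stated that the resulting minimum $S^*$-divergence estimating equation has a consistent and asymptotically normal sequence of roots. We give a short, self-contained proof from one elementary inequality and the contraction principle. Under the original assumptions, the proof covers all tuning parameters for which the two exponents of the divergence satisfy $A>0$ and $B\ge0$. This is the full range in which the theorem is true: for every other choice we give a counterexample. With one further bound, which the earlier proof uses without assuming it, our argument covers all tuning parameters. We also correct a constant in the asymptotic variance.
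\end{abstract}

\section{Introduction}

Estimators that minimize a density-based divergence can combine resistance to outliers with high efficiency; see Beran (1977) and Lindsay (1994). The $S$-divergences of Ghosh et al.~(2017) form a two-parameter family of such measures, containing the power divergences (Cressie and Read, 1984) and the density power divergences (Basu et al., 1998). In a continuous model most of them require a kernel estimate of the true density. Basu and Lindsay (1994) proposed to apply the kernel to the model as well, so that the bandwidth can stay fixed. Ghosh and Basu (2017) carried this idea over to the $S$-divergences. Their main result, Theorem 2, asserts the consistency and asymptotic normality of the resulting minimum $S^*$-divergence estimator. (We follow the numbering of arXiv versions throughout.)

Their proof linearizes the estimating function through Hellinger residuals, using six lemmas and Lemma 25 of Lindsay (1994). It then refers to Ghosh (2015), where a third order expansion of the random divergence on a sphere gives consistency and a second expansion gives normality. Roy et al.~(2026) extend this line of work to the generalized alpha-beta divergences, by way of the limits of the gradient and Hessian of the objective function. Kuchibhotla and Basu (2017) give a general theory for disparities, which include the case $\alpha=0$ of the present family. Hjort (2026) studies a different estimator, in which a parametric fit replaces the kernel estimate.

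In this article we use the fact that the random part of the estimating function has the form $\int D_n(x)w_\theta(x)\,dx$, where $D_n$ is free of $\theta$ and $w_\theta$ is free of the data. One inequality for the power function shows that this term has a vanishing Lipschitz constant, and also that it is asymptotically a sample mean. A single contraction then gives existence, local uniqueness, the rate and the limit law. No Hellinger residuals are needed, and no random function is expanded in $\theta$. Three ingredients are borrowed. The variance bound for the kernel estimate, combined with dominated convergence, is from Basu and Lindsay (1994). The contraction is the one behind the inverse function theorem, which Foutz (1977) applied to likelihood equations. The gradient bound in Lemma~\ref{L1}(iii) is the classical argument of Landau and of Glaeser (1963).

The theorem as printed needs two corrections. Its variance is off by a constant factor (Remark~\ref{R1}), and it is false for some tuning parameters. We prove it, with no added assumption, for exactly those tuning parameters for which it is true.

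Section~\ref{S2} fixes the notation and Section~\ref{S3} contains the whole proof. Section~\ref{S4}, which the proof does not use, gives the counterexamples. Section~\ref{S5} concludes.

\section{The Minimum $S^*$-Divergence Estimator and its Estimating Equation}\label{S2}

For $\alpha\ge0$ and $\lambda\in\mathbb R$, put $A=1+\lambda(1-\alpha)$ and $B=1+\alpha-A$. The $S$-divergence between two densities is
\[
S(g,f)=\int\Big\{\frac1A f^{1+\alpha}-\frac{1+\alpha}{AB}f^Bg^A+\frac1B g^{1+\alpha}\Big\},
\]
with the integrand defined by continuity when $AB=0$.

Let $X_1,\dots,X_n$ be independent with density $g$, and let $\{f_\theta:\theta\in\Theta\subseteq\mathbb R^p\}$ be the model. The bandwidth $h$ is fixed. As in Ghosh and Basu (2017), the kernel $W(x,y,h)$ is a density in $x$ and is bounded by a constant $M$. We abbreviate their smoothed densities $g_n^*$, $g^*$ and $f^*_\theta$ to
\[
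q_n(x)=\frac1n\sum_{i=1}^nW(x,X_i,h),\qquad q(x)=\int W(x,y,h)g(y)\,dy,\qquad f(x)=\int W(x,y,h)f_\theta(y)\,dy .
\]
All three are at most $M$. We write $u=\nabla\log f$, where $\nabla$ acts on $\theta$. The best fitting parameter $\theta^g$ minimizes $S(q,f^*_\theta)$, the minimum being finite.

Let $K(t)=\{(1+t)^A-1\}/A$, read as $\log(1+t)$ when $A=0$. The estimating equation is
\begin{equation}\label{ee}
\Psi_n(\theta):=\int K(q_n/f-1)\,f^{1+\alpha}u=0 .
\end{equation}
Let $\Psi$ be the same function with $q$ in place of $q_n$, and let $\delta=q/f-1$. With everything evaluated at $\theta^g$, define
\begin{align}
J&=\int f^{1+\alpha}\big\{uu^T-K(\delta)(Buu^T+\nabla u)\big\},\label{J}\\
\xi(y)&=\int W(x,y,h)\,(q^{A-1}f^Bu)(x)\,dx,\qquad V=\operatorname{Var}\xi(X_1).\nonumber
\end{align}

\begin{remark}\label{R1}
The matrices in equations (21) and (30) of Ghosh and Basu (2017) are $J_g^*=AJ$ and $V_g^*=V$. The factor $A$ cancels in their influence function and is absent from their Corollary 2, but it remains in the variance printed in their Theorem 2. The correct variance is $J^{-1}VJ^{-1}$, and we use $J$ throughout. For $A>0$ this does not alter the assumption of positive definiteness.
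\end{remark}

\section{Consistency and Asymptotic Distribution}\label{S3}

We list the assumptions of Ghosh and Basu (2017), with their entrywise bounds collected into Euclidean norms. Here $\omega$ is an open neighborhood of $\theta^g$, which we may take to be a ball, and
\[
Q=|u|+|u|^2+|\nabla u| .
\]
\begin{itemize}
\item[(SB1)] The model is identifiable.
\item[(SB2)] The densities $g$ and $f_\theta$, $\theta\in\Theta$, are positive on the same set.
\item[(SB3)] The smoothed model satisfies the regularity conditions of Lehmann (1983, pp.~409, 429). We use only the following ones. For almost all $x$, $f$ is three times differentiable on $\omega$. The functions $|u|^2$ and $|\nabla u|$ at $\theta^g$, and $\sup_\omega|\nabla^2u|$, are integrable against $f^*_{\theta^g}$.
\item[(SB4)] $J$ is positive definite.
\item[(SB5)] $\int q^{1/2}f^\alpha Q$ is bounded on $\omega$.
\item[(SB6)] On $\omega$ we have $f^\alpha(|\nabla^2u|+|u||\nabla u|+|u|^3)\le M_1(x)$, where $\sup_\omega\int(q+f)M_1<\infty$.
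\item[(SB7)] $(q/f)^{A-1}\le C$ on $\omega$; equivalently, $q^Af^B\le Cqf^\alpha$.
\end{itemize}
In the original, (SB5) is printed with $q_n$ and used with $q$. We need it only at $\theta^g$, where the former version implies the latter by the strong law and Fatou's lemma. By (SB2), $q$ and $f$ are positive on the same set, and all integrals are over this set.

Let $U$ be a closed ball of radius $r$ about $\theta^g$ such that the concentric ball $U'$ of radius $2r$ lies in $\omega$. The letter $c$ denotes constants free of $n$, $x$ and $\theta$. Put
\[
w_\theta=f^Bu,\qquad m=\sup_U\,(|w_\theta|+|\nabla w_\theta|),\qquad m_0=\sup_U f^\alpha Q .
\]
Our first lemma involves no data. It puts the assumptions in the form in which we use them.

\begin{lemma}\label{L1}
Assume (SB1)--(SB7).
\begin{itemize}
\item[(i)] $\int qm_0<\infty$.
\item[(ii)] $\Psi$ has a Lipschitz derivative on $U$, with $\Psi(\theta^g)=0$ and $\nabla\Psi(\theta^g)=-J$.
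\item[(iii)] If $A>0$ and $B\ge0$, then $\int q^{\min(A,1)}m<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The derivatives of $f^\alpha uu^T$ and $f^\alpha\nabla u$ are bounded by $cM_1$, and the derivative of $f^\alpha u$ is a linear combination of these two matrices. By the mean value theorem, $m_0\le c(M_1+f^\alpha Q|_{\theta^g})$. Now use (SB5), (SB6) and $q\le M$.

(ii) Let $\psi_\theta=K(\delta)f^{1+\alpha}u$. We have $\nabla K(\delta)=-\{1+AK(\delta)\}u$, so $-\nabla\psi_\theta$ is the integrand in \eqref{J}. Since $K'$ is monotone, (SB7) gives $|K(\delta)|f\le(1+C)|q-f|$. Hence
\[
|\psi_\theta|+|\nabla\psi_\theta|\le c(q+f)f^\alpha Q,\qquad |\nabla^2\psi_\theta|\le c(q+f)M_1 .
\]
The first bound is integrable at $\theta^g$ by (i) and (SB3). The second, integrated along a segment, gives $\int|\nabla\psi_\theta-\nabla\psi_{\theta'}|\le c|\theta-\theta'|$. By Fubini's theorem, $\Psi=\int\psi_\theta$ therefore has the Lipschitz derivative $\int\nabla\psi_\theta$. In the same way $\nabla S(q,f)=-(1+\alpha)\Psi$, which vanishes at the minimizer $\theta^g$.

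(iii) Since $\nabla w_\theta=f^B(Buu^T+\nabla u)$, (SB7) gives $q^Am\le cqm_0$. This settles $A\le1$. If $A>1$, then (SB7) says that $q\le cf^*_{\theta^g}$. By (SB3) and the mean value theorem, $N=r^{-2}+\sup_{U'}|\nabla u|$ is then integrable against $q$. Move from $\theta\in U$ a distance $N^{-1/2}\le r$ in the direction of $u$. Taylor's formula gives
\[
\log M\ge\log f+N^{-1/2}|u|-\tfrac12 .
\]
Thus $Bf^B|u|^2\le NBf^B\{\frac12+\log(M/f)\}^2\le cN$, because $B\ge0$ and $f\le M$. It follows that $|\nabla w_\theta|\le cN$ on $U$, and so $m\le c(N+|u_{\theta^g}|)$, which is integrable against $q$.
\end{proof}

The data enter only through
\[
t=q_n/q-1,\qquad D_n=q^AK(t),\qquad R_n=q^A\{K(t)-t\},
\]
none of which depends on $\theta$. Indeed, subtracting the two integrands gives
\begin{equation}\label{split}
\Psi_n(\theta)=\Psi(\theta)+\int D_nw_\theta,\qquad D_n=q^{A-1}(q_n-q)+R_n .
\end{equation}
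Since $Eq_n=q$ and $EW(x,X_1,h)^2\le Mq(x)$, we have
\begin{equation}\label{mom}
E|t|\le2,\qquad Et^2\le\frac{M}{nq},\qquad E|t|^{3/2}\le\big(E|t|\;Et^2\big)^{1/2}\le\Big(\frac{2M}{nq}\Big)^{1/2}.
\end{equation}
Let $\varepsilon_n=\min\{1,(nq)^{-1/2}\}$, which is bounded and tends to zero at each $x$.

\begin{lemma}\label{L2}
If $A>0$, then at each $x$
\[
E|D_n|\le c\,q^{\min(A,1)}\varepsilon_n,\qquad \sqrt n\,E|R_n|\le c\,q^{\min(A-1/2,\,1)}\varepsilon_n .
\]
\end{lemma}

\begin{proof}
For $1\le a\le2$ we claim that
\begin{equation}\label{key}
|R_n|\le c\,q^{\min(A,a)}\min(|t|^a,t^2).
\end{equation}
For $|t|\le1$ this holds because $\{K(t)-t\}/t^2$ extends continuously to $[-1,1]$ and $q\le M$. For $t>1$ we have $qt\le M$ and
\[
|R_n|\le c\,q^At^{\max(A,a)}=c\,(qt)^{\max(A-a,0)}\,q^{\min(A,a)}t^a ,
\]
which proves the claim. Taking $a=1$ gives $|D_n|\le cq^{\min(A,1)}|t|$, and \eqref{mom} yields the first assertion. Taking $a=3/2$ yields the second, since $E\min(|t|^{3/2},t^2)\le c(nq)^{-1/2}\varepsilon_n$ by \eqref{mom}.
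\end{proof}

\begin{theorem}\label{T1}
Let $A>0$ and $B\ge0$, and assume (SB1)--(SB7). There is a fixed ball about $\theta^g$ in which, with probability tending to one, equation \eqref{ee} has exactly one root $\theta_n^*$. This root is consistent, and
\[
\sqrt n\,(\theta_n^*-\theta^g)\xrightarrow{\ \mathcal D\ }N_p(0,\,J^{-1}VJ^{-1}).
\]
In particular, every consistent sequence of roots has this limit law.
\end{theorem}

\begin{proof}
\emph{Step 1: the Lipschitz constant.} By \eqref{split}, $\Psi_n-\Psi$ is defined and Lipschitz on $U$ with constant $L_n=\int|D_n|m$, whenever this is finite. Lemmas \ref{L1}(iii) and \ref{L2} and dominated convergence give $EL_n\to0$.

\emph{Step 2: the value at $\theta^g$.} Write $w=w_{\theta^g}$. By (SB7) and (SB5), $\int q^{A-1/2}|w|<\infty$. Minkowski's inequality then gives $(E|\xi(X_1)|^2)^{1/2}\le M^{1/2}\int q^{A-1/2}|w|<\infty$. By \eqref{split},
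\[
\sqrt n\,\Psi_n(\theta^g)=\frac1{\sqrt n}\sum_{i=1}^n\{\xi(X_i)-E\xi(X_i)\}+\sqrt n\int R_nw .
\]
The last term tends to zero in mean, by Lemma \ref{L2} and dominated convergence. The dominating function is $cq^{A-1/2}|w|$ if $A\le3/2$, and $cqm$ otherwise. So $\sqrt n\,\Psi_n(\theta^g)\to N_p(0,V)$ by the central limit theorem.

\emph{Step 3: the root.} The roots of \eqref{ee} are the fixed points of $T_n(\theta)=\theta+J^{-1}\Psi_n(\theta)$. By Lemma \ref{L1}(ii) and Step 1, there is a constant $c_0$ such that $T_n$ is $c_0(\rho+L_n)$-Lipschitz on the ball $|\theta-\theta^g|\le\rho$, for every $\rho\le r$. Fix $\rho\in(0,r]$ with $c_0\rho\le1/4$. With probability tending to one, $c_0L_n\le1/4$ and $|J^{-1}\Psi_n(\theta^g)|\le\rho/2$. On this event $T_n$ maps the ball into itself with Lipschitz constant $1/2$. It thus has a unique fixed point $\theta_n^*$ there, which is measurable as a limit of iterates. Off the event put $\theta_n^*=\theta^g$. On the event, $\Delta_n=\theta_n^*-\theta^g$ satisfies
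\[
|\Delta_n-J^{-1}\Psi_n(\theta^g)|=|T_n(\theta_n^*)-T_n(\theta^g)|\le c_0(|\Delta_n|+L_n)|\Delta_n| .
\]
The right side is at most $|\Delta_n|/2$, so $\Delta_n=O_P(n^{-1/2})$ by Step 2. The right side is therefore $o_P(n^{-1/2})$, and Step 2 gives the limit law.
\end{proof}

The proof in Ghosh (2015) uses, in its display (13) and again in the cubic term, a uniform bound on $K'$ at the sample residuals. This is (SB7) with $q_n$ in place of $q$. It is inferred there from pointwise convergence, which does not imply it. If the bound is granted, our proof needs no restriction on the tuning parameters.

\begin{corollary}\label{C1}
Assume (SB1)--(SB7) and $C_n:=\sup_{x,\,\theta\in\omega}(q_n/f)^{A-1}=O_P(1)$. Then the conclusion of Theorem \ref{T1} holds for every $\alpha\ge0$ and $\lambda\in\mathbb R$.
\end{corollary}

\begin{proof}
For every real $A$,
\[
|K(t)-t|\le c\{1+(1+t)^{A-1}\}\min(|t|,t^2),
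\]
by Taylor's formula for $|t|\le1/2$ and the mean value theorem otherwise. Also $q^Af^B\{1+(1+t)^{A-1}\}\le(C+C_n)qf^\alpha$. So in Steps 1 and 2 we may use
\[
L_n=c(C+C_n)\int q|t|m_0,\qquad
\sqrt n\int|R_nw|\le c(C+C_n)\int\sqrt n\,q\min(|t|,t^2)f^\alpha|u| .
\]
By \eqref{mom}, the two integrands on the right have expectations at most $cqm_0\varepsilon_n$ and $cq^{1/2}f^\alpha|u|\varepsilon_n$. Both quantities are thus $o_P(1)$ by dominated convergence, and the rest of the proof is unchanged.
\end{proof}

\begin{remark}
When $A\ne1$, (SB7) fails for the normal model with unknown mean and a Gaussian kernel, even if $g$ is normal. However, the proof of Theorem \ref{T1} uses only Lemma \ref{L1}(ii) and (iii), the invertibility of $J$, and $\int q^{A-1/2}|w|<\infty$. For normal $g$, $A>0$ and $B\ge0$ these hold directly: $J=\int f^{1+\alpha}uu^T$, and each integrand is bounded near $\theta^g$ by a polynomial times a Gaussian density. So this case is covered too.
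\end{remark}

\section{Role of the Tuning Parameters: Sharpness of the Range}\label{S4}

We now show that the restriction in Theorem \ref{T1} cannot be relaxed.

\begin{theorem}\label{T2}
Suppose that $A\le0$ or $B<0$. Then there are a bounded smooth kernel and a model containing $g$ that satisfy (SB1)--(SB7), with either version of (SB5), such that no sequence of roots of \eqref{ee} has the limit law of Theorem \ref{T1}.
\end{theorem}

The proof consists of two examples. The first is elementary and uses a location kernel. The second is needed only to reach the remaining values $1+\alpha<A\le3/2$.

\subsection{The Cases $A\le0$ and $A>\max(3/2,\,1+\alpha)$}

Let $W(x,y,h)=\varphi(x-y)$, where $\varphi$ is a smooth symmetric density supported in $[-1,1]$. Take $\gamma>1$ and $\beta>\max(0,\frac12-\alpha)$, and let $g(y)\propto(1+|y|)^{-\gamma}$. Put $b(y)=0$ for $y<0$ and $b(y)=y^{-\beta}$ for $y>1$. On $[0,1]$ let $b$ be the constant that makes $\int gb=0$. The model is $f_\theta=g(1+\theta b)$ for $|\theta|<1/(2\sup|b|)$, so that $\theta^g=0$.

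Here $f=q(1+\theta b^*)$, where $b^*(x)$ is a weighted average of $b$ over $[x-1,x+1]$. The score $u=b^*/(1+\theta b^*)$ is bounded, vanishes for $x<-1$, and satisfies $\nabla u=-u^2$. For $x\ge2$ we have $f\asymp x^{-\gamma}$ and $u\asymp x^{-\beta}$, uniformly in $\theta$. Thus $f^\alpha Q$ is bounded in $L^2$, and the Cauchy--Schwarz inequality gives (SB5) with any density in place of $q$. The other assumptions are immediate.

Let $Y=\max_iX_i$. If $A\le0$, then $K(-1)=-\infty$, while $q_n=0$ beyond $Y+1$. The integrand in \eqref{ee} is then $-\infty$ on a half-line, and there is no root.

If $A>\max(3/2,1+\alpha)$, then $B<0$ and we can choose $\beta<|B|$. In
\[
A\Psi_n(\theta)=\int q_n^Af^Bu-\int f^{1+\alpha}u,
\]
the second integral and the part of the first over $x\le2$ are bounded. Since $q_n(x)\ge\varphi(x-Y)/n$, for $Y\ge3$ we get
\[
\inf_\theta A\Psi_n(\theta)\ge c^{-1}n^{-A}Y^{|B|-\beta}-c .
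\]
Now $P(Y>n^a)\to1$ for every $a<1/(\gamma-1)$. So if $\gamma$ is close enough to $1$, with probability tending to one there is no root at all.

\subsection{The General Case $B<0$}

We arrange that a single rare observation removes all roots at the scale $n^{-1/2}$. It suffices to build a model on a countable set, with a transition matrix as kernel. To pass to the continuous case, replace the atoms by disjoint translates of one smooth compactly supported density, and interpolate the kernel smoothly in $y$ across the gaps. Each integral is then a constant multiple of the corresponding sum.

\medskip\noindent\emph{The model.}
Fix an integer $d>\max(5,13/|B|)$. Let $p=d+1$ and $\theta=(s,z)\in\Theta=(-\frac18,\frac18)^{1+d}$, with true value $0$. Put $n_k=100^{k^2}$ and
\[
U_k=\{\theta:1/k\le\sqrt{n_k}\,|\theta|\le k\}.
\]
Choose smooth functions $\chi_k$, equal to $1$ near $U_k$, with disjoint compact supports in $\Theta\setminus\{0\}$. Large integers $\nu_1,\nu_2,\dots$ will be chosen in turn. Put $\tau_0=1/8$ and $\tau_k=\tau_{k-1}/\nu_k$.

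There is a label $0$, with shift $a_0=0$. For each $k\ge1$ there are $\nu_k^d$ labels $\ell$ of level $k$, whose shifts $a_\ell$ run through $\tau_k\{0,\dots,\nu_k-1\}^d$. An observation consists of a label $\ell$, drawn with a probability $\pi_\ell(\theta)$ defined below, and the vector $Z=(0,a_\ell)+\sigma$. The coordinates of $\sigma\in\{\pm\frac12\}^p$ are independent of each other and of $\ell$, with means determined by $E_\theta Z=\theta$. The kernel sends the observation to the cell $\ell$ and to the $2p$ cells $(j,\pm)$, with probabilities proportional to $1$ and $1\pm Z_j$ respectively.

Up to the factor $1/(2p+1)$, the smoothed model has masses $\pi_\ell(\theta)$ and $1\pm\theta_j$. The smoothed data have masses $\hat\pi_\ell$, the relative frequencies of the labels, and $1\pm\bar Z_j$. So \eqref{ee} becomes
\begin{equation}\label{disc}
H(\theta_j,\bar Z_j)+\sum_\ell\big(\pi_\ell^\alpha-\hat\pi_\ell^A\pi_\ell^{B-1}\big)\partial_j\pi_\ell=0,\qquad j=1,\dots,p,
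\end{equation}
where
\[
H(s,y)=\sum_\pm\pm\big\{(1\pm s)^\alpha-(1\pm y)^A(1\pm s)^{B-1}\big\}.
\]
On $[-\frac34,\frac34]^2$ we have $H(s,s)=0$ and $\partial_yH\le-1/c$. In particular $H(s,y)$ has the sign of $s-y$.

\medskip\noindent\emph{The labels of level $k$.}
Write $n=n_k$, $N=\nu_k^d$ and $\rho=\tau_k/(5n)$. Implied constants may now depend on $k$ and on $\nu_1,\dots,\nu_{k-1}$, but not on $\nu_k$. Thus $1/N\asymp\rho^d$. The sets $\Lambda_\ell=(a_\ell+\tau_{k-1}\mathbb Z^d)/n$, for $\ell$ of level $k$, are disjoint subsets of $5\rho\,\mathbb Z^d$.

Let $F=[-\frac12,\frac12]\cap(2n)^{-1}\mathbb Z$. Fix a smooth nondecreasing function $\eta$, equal to $-\frac34$ on $(-\infty,1]$ and to $\frac34$ on $[2,\infty)$, with $\eta'=0$ wherever $\eta\in F$. Integrating $2\eta'\eta''$ from a point where $\eta=y$ gives
\begin{equation}\label{stair}
(\eta')^2\le2\sup|\eta''|\cdot|\eta-y|\qquad(y\in F).
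\end{equation}
Let $\kappa(v)=v\,\zeta(v/\rho^5)$, where $\zeta$ is a fixed smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Then $|\kappa(v)-\max(v,0)|\le\rho^5$ and $\kappa'=O(1)$. For $\ell$ of level $k$ define
\begin{gather*}
\eta_\ell(z)=\eta\big(\operatorname{dist}(z,\Lambda_\ell)/\rho\big),\qquad
b_\ell(\theta)=\chi_k(\theta)\int_{-3/4}^s\kappa\big(H(v,\eta_\ell(z))\big)\,dv,\\
\pi_\ell=(nN)^{-1}\big(1+Bn^{1+\alpha}N^Bb_\ell\big)^{1/B}.
\end{gather*}
The last formula is chosen so that $n^{-A}\pi_\ell^{B-1}\nabla\pi_\ell=\nabla b_\ell$. The label $0$ takes the mass left over by all levels.

\medskip\noindent\emph{The assumptions.}
The function $b_\ell$ is smooth and vanishes unless $\operatorname{dist}(z,\Lambda_\ell)<2\rho$, so the $b_\ell$ have disjoint supports. Since $\kappa^{(i)}=O(\rho^{5-5i})$ and $\nabla^i\eta_\ell=O(\rho^{-i})$ for $1\le i\le3$, the $C^3$ norm of $b_\ell$ is $O(\rho^{-13})$. As $N^B=O(\rho^{d|B|})$, for large $\nu_k$ the function $nN\pi_\ell$ is within $1/2$ of the constant $1$ in $C^3$ norm. Then $\pi_0$ is $C^3$ and at least $1/2$.

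It follows that $f/q$ is bounded away from $0$ and $\infty$ and has three bounded derivatives. At each $\theta$ at most $2p+2$ cells have a nonzero derivative, which gives both versions of (SB5). The cells $(j,\pm)$ give identifiability and make $J$ and the Fisher information positive definite. Hence (SB1)--(SB7) hold. At $\theta=0$ only these cells have a nonzero score, so $V$ is a positive multiple of $\operatorname{Var}Z$ and is nonsingular.

\medskip\noindent\emph{Absence of roots.}
Take a sample of size $n=n_k$. With probability tending to $e^{-1}$ as $k\to\infty$, exactly one observation has a label $\ell$ of level $k$ and none has a higher level. On this event $\bar Z=(y,\bar z)$ with $y\in F$ and $\bar z\in\Lambda_\ell$. Suppose that $\theta=(s,z)\in U_k$ is a root. At $\theta$, only the label $0$ and at most one label of level $k$ have nonzero gradients, and these are $O(1/N)$. So \eqref{disc} reads
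\begin{equation}\label{red}
H(\theta_j,\bar Z_j)=\partial_jb_\ell(\theta)+O(\rho^5),\qquad j=1,\dots,p .
\end{equation}
The first of these equations is
\begin{equation}\label{first}
H(s,y)=\max\{H(s,\eta_\ell(z)),0\}+O(\rho^5).
\end{equation}
For large $\nu_k$ it forces $\eta_\ell(z)\ge y-O(\rho^5)>-\frac34$, and hence $|z-\bar z|>\rho$.

If $s\le\eta_\ell(z)$, then $\nabla_zb_\ell=0$, because $\kappa'=0$ on $(-\infty,0]$. If $s>\eta_\ell(z)$, then \eqref{first} gives $|\eta_\ell(z)-y|=O(\rho^5)$, and \eqref{stair} gives $\nabla_zb_\ell=O(|\nabla\eta_\ell|)=O(\rho^{3/2})$. In both cases the other equations in \eqref{red} give $|z-\bar z|=O(\rho^{3/2})$. For large $\nu_k$ this is a contradiction, and we fix $\nu_k$ accordingly.

So the probability that $U_k$ contains a root is at most $1-e^{-1}+o(1)$. If $\sqrt n\,\theta_n^*$ had a nonsingular normal limit, we would have $P(\theta^*_{n_k}\in U_k)\to1$. This completes the proof of Theorem \ref{T2}.\hfill$\square$

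\section{Concluding Remarks}\label{S5}

The asymptotic theory of the minimum $S^*$-divergence estimator rests on the decomposition \eqref{split}, the inequality \eqref{key} and one contraction. Assumptions (SB1)--(SB7) imply the limit theorem if and only if $A>0$ and $B\ge0$. For $\alpha<1$ this is the range
\[
-\frac1{1-\alpha}<\lambda\le\frac{\alpha}{1-\alpha}.
\]
The theorem thus covers the Hellinger distance, every density power divergence, and all the tuning parameters that Ghosh and Basu (2017) recommend for practice. Outside this range an additional condition is needed, and Corollary \ref{C1} gives one. The kernel in our second example is not of location form. The original theorem permits this, but we have not decided whether a restriction to location kernels would restore it for $1+\alpha<A\le3/2$.

\end{document}
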